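# MULTIMODAL FEDERATED LEARNING WITHOUT A COMPRESSION GAP: THE DISTORTION CURVE DETERMINES THE ROUND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multimodal federated learning can save uplink bandwidth by sharing a rank budget $\Lambda$ among the modality updates. However, the convergence theorem for `Fed-MIAC`, which follows this approach, contains an error term that need not vanish. The best general-purpose compressed methods avoid such a term, but their rates depend on the full matrix dimension. In this paper, we introduce `Fed-Band`, which splits each update into spectral bands and refreshes each band at its own frequency. It converges with no gap under the same budget, for arbitrary heterogeneity and modality importance. Its round complexity is an explicit functional of the distortion curve of truncated SVD. Even without spectral decay, the bound improves the best stochastic rate known to us. For exact gradients, we prove a matching lower bound, up to subpolynomial factors, for a class of algorithms that contains the SVD-based methods. For distortion $k^{-\theta}$ at rank $k$, the optimal speedup of the compression cost with $N$ clients is $N^{\min\{1,(1+1/\theta)/2\}}$.

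## 1 INTRODUCTION

In multimodal federated learning (MFL), each client uploads an update for every modality encoder. `Fed-MIAC` (Anonymous, 2027) reduces this traffic by keeping $\Lambda$ singular components in total, chosen by magnitude and modality importance. Its main theorem (Theorem 5.1 there) bounds the average squared gradient norm after $R$ rounds by $O(R^{-1/2})$ plus a compression term that is only shown to be bounded.

A better analysis cannot remove this gap. Take $\Lambda=1$, $w^0=0$ and two clients with objectives $\frac12\|w\|_F^2+\langle\mathrm{diag}(\pm2,1),w\rangle$. Their truncated updates cancel, so the model never moves, although the global gradient has norm one.

Error feedback and unbiased compression restore convergence. Their standard rates, however, depend on the ratio $\omega$ of the full rank to the budget. They do not reflect the reason for using the SVD, which is that the singular values decay. We therefore ask how many rounds are needed, given the error of rank-$k$ truncation for every $k$.

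Our answer rests on one observation. The leading part of the spectrum has large norm and small rank, so it should be sent rarely and tracked through its changes. The tail has small norm and large rank, so it should be sampled afresh at every step. Each scale in between has its own best refresh period. The results are as follows.

- We give an algorithm with no convergence gap, whose round complexity is an explicit functional of the distortion curve (Theorem 5.1).
- Under the bounded-residual assumption of `Fed-MIAC`, the gap is replaced by a term that decays as $R^{-2/3}$. Without that assumption, the rate still improves the uplink-limited rate of M4 (Begunov & Tyurin, 2026) (Corollary 5.2).
- For exact gradients, we show that the functional is optimal among column-respecting algorithms, up to subpolynomial factors (Theorem 5.4). For power-law curves, the optimal dependence on $N$ changes at the exponent $\theta=1$ (Corollary 5.3).

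## 2 RELATED WORKS

**Communication-efficient federated learning:** Biased compression can prevent convergence (Beznosikov et al., 2023), and Liu (2026) exhibits stalling for local SVD projections. NEOLITHIC (Huang et al., 2022; He et al., 2023) and SCAFCOM (Huang et al., 2024) converge with contractive compressors, at a cost of order at least $\omega$ rounds per gradient step. MARINA (Gorbunov et al., 2021) lowers this to $1+\omega/\sqrt N$ for exact gradients. It compresses gradient differences between occasional restarts, in the manner of SPIDER (Fang et al., 2018).

The closest result for heterogeneous clients with bounded-variance noise is M4 (Begunov & Tyurin, 2026), which combines MARINA with client momentum (Fatkhullin et al., 2023). We borrow both ingredients. Compressing a fresh gradient relative to a slowly varying reference is the idea of DIANA (Mishchenko et al., 2019).

**Spectral compression:** Unbiased sampling of singular components is due to ATOMO (Wang et al., 2018); see Barnes et al. (2025) for the minimum-distortion rule. Zukerman et al. (2025) telescope over compression levels to remove bias within one iteration. Our method gives the levels different lifetimes across iterations. Data-dependent shrinkage of singular values is familiar from matrix sketching (Liberty, 2013).

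**Lower bounds:** We build on zero-chains (Carmon et al., 2020), on splitting a chain between two kinds of clients (Arjevani & Shamir, 2015; Huang et al., 2022), and on giving groups of clients disjoint copies of a hard function (Fang et al., 2018). The lower bound of Huang et al. (2022) concerns an adversarial compressor. In ours, the algorithm chooses its own low-rank messages, and the instance must obey a prescribed distortion curve everywhere.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 PRELIMINARIES

**Federated learning:** The objective is $F=\sum_ip_iF_i$, where $p_i\ge0$ and $\sum_ip_i=1$. We assume $F(w^0)-\inf F\le\Delta$. Put $N:=1/\max_ip_i$, which is the number of clients when the weights are equal.

In a round, the server broadcasts, and every client computes at most $T$ stochastic gradients and uploads at most $\Lambda$ rank-one components. Full participation and an uncompressed downlink are also the setting of the `Fed-MIAC` theorem.

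Starting from $w_{i,0}=w$, local SGD runs $w_{i,\tau+1}=w_{i,\tau}-\eta g_{i,\tau}$. The normalized update is
$$u_i(w):=\frac1T\sum_{\tau=0}^{T-1}g_{i,\tau}.$$
We allow $\eta=0$, which gives a minibatch gradient.

**Multimodal model and SVD:** We identify the tuple of modality matrices $w=(w_1,\dots,w_M)$ with a block-diagonal matrix. Its singular values $s_1\ge s_2\ge\cdots$ are the pooled singular values of the blocks, and its rank is their total rank. SVDs are taken blockwise. Let $D\ge\Lambda$ be the largest possible rank, and let $\omega:=D/\Lambda$.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm, so that $\|X\|_*^2\le\mathrm{rank}(X)\|X\|^2$. By the Eckart–Young theorem,
$$e_k(X):=\Big(\sum_{l>k}s_l(X)^2\Big)^{1/2}$$
is the distance from $X$ to the matrices of rank at most $k$. In particular, $e_k$ is 1-Lipschitz. The symbol $\lesssim$ hides absolute constants.

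### 3.2 PROBLEM FORMULATION

**Distortion curve:** A *curve* is a non-increasing sequence $\mathcal E(1),\mathcal E(2),\dots\in[0,\infty]$ that tends to zero. A problem *obeys* $\mathcal E$ if
$$\mathbb E\,e_k(v)^2\le\mathcal E(k)^2$$
for every $k$, client $i$, model $w$, and average $v$ of finitely many independent copies of $u_i(w)$. Every problem obeys the curve that equals $\infty$ for $k<D$ and $0$ for $k\ge D$, so the definition excludes nothing. Put
$$\mathsf k(x):=\min\{k\ge1:\mathcal E(k)\le x\}.$$

**Complexity functional:** For a target accuracy $\varepsilon>0$, let $J:=\lceil\frac12\log_2N\rceil$, so that $N\le4^J<4N$. Define
$$k_j:=\mathsf k(2^j\varepsilon),\qquad Z:=\sum_{j=0}^J\sqrt{2^jk_j},\qquad \Gamma(\varepsilon):=\frac{Z^2}{N}.\tag{1}$$
We will show that $\Gamma(\varepsilon)$ is the rank that a client has to upload per gradient step. The upper bound uses only that $k_0\ge\dots\ge k_J\ge1$ and $\mathcal E(k_j)\le2^j\varepsilon$.

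## 4 PROPOSED METHOD: FED-BAND

**Algorithm overview:** The method runs in stages $t=0,\dots,S-1$. Each stage takes several rounds and ends with one server step. Let $\sigma^2$ bound the variance of a stochastic gradient, and put
$$B:=\frac{\sigma^2}{NT\varepsilon^2}.$$
Fix a level $a\in\{0,\dots,J\}$ and set
$$A_a:=\Big(\sum_{j=0}^a2^j\sqrt{k_j}\Big)^2,\qquad K:=\max\{1,\lceil NB/4^a\rceil\},\qquad\beta:=2^{-a},$$
$$q_j:=\sqrt{2^jk_j}/Z,\qquad b:=\lceil2\Gamma(\varepsilon)\rceil,\qquad b_Y:=\lceil A_a/N\rceil.$$

**(Step 1) Average and smooth the local updates:** During $K$ rounds, client $i$ computes $K$ independent copies of $u_i(w^t)$ and their average $v_i^t$. It sets $h_i^0=v_i^0$ and $h_i^t=(1-\beta)h_i^{t-1}+\beta v_i^t$.

**(Step 2) Split the spectrum into bands:** Truncated SVD is discontinuous, so its changes can be large even when the input barely moves. We use shrinkage instead. Let $P_k(X)$ replace every singular value $s_l$ of $X$ by $(s_l-e_k(X)/\sqrt k)_+$.

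**Proposition 4.1** (Stable truncation). *For all $X,X'$ and $k\ge1$,*
$$\mathrm{rank}\,P_k(X)\le2k,\qquad\|X-P_k(X)\|\le\sqrt2\,e_k(X),\qquad\|P_k(X)-P_k(X')\|\le3\|X-X'\|.$$

The client forms the *bands*
$$H_{i,j}^t:=P_{k_j}(h_i^t)-P_{k_{j+1}}(h_i^t)\quad(a\le j<J),\qquad H_{i,J}^t:=P_{k_J}(h_i^t),$$
and the *fresh part* $Y_i^t:=P_{k_0}(v_i^t)-P_{k_a}(h_i^t)$. They telescope:
$$Y_i^t+\sum_{j=a}^JH_{i,j}^t=P_{k_0}(v_i^t).\tag{2}$$

**(Step 3) Sample components using modality importance:** Let $\alpha_1,\dots,\alpha_M>0$ be any importance weights fixed before sampling, such as those of `Fed-MIAC`. They may vary with the client and the stage. Write $X=\sum_ls_lx_ly_l^\top$ for the SVD, where component $l$ belongs to modality $m(l)$. An *atom* $\mathcal A(X)$ equals $s_lx_ly_l^\top/\pi_l$ with probability
$$\pi_l:=\frac12\,\frac{s_l}{\|X\|_*}+\frac12\,\frac{\sqrt{\alpha_{m(l)}}\,s_l}{\sum_{l'}\sqrt{\alpha_{m(l')}}\,s_{l'}},$$
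and $\mathcal A(0):=0$. Let $Q_n(X):=X$ if $\mathrm{rank}\,X\le n$. Otherwise let $Q_n(X)$ be the average of $n$ independent atoms.

**Proposition 4.2** (Sampling). *We have $\mathbb E\mathcal A(X)=X$ and $\mathbb E\|\mathcal A(X)\|^2\le2\|X\|_*^2$. Hence $Q_n(X)$ is unbiased, uses at most $n$ components, and has variance at most $2\|X\|_*^2/n$.*

**(Step 4) Upload and aggregate:** Each client sends three kinds of messages, at $\Lambda$ components per round. All sampling uses fresh randomness.

1. *Fresh part.* It sends $Q_{b_Y}(Y_i^t)$.
2. *Restarts.* For each $j\ge a$ with $2^j\mid t$, it sends $Q_{\lceil2^jq_jb\rceil}(H_{i,j}^t)$. The server sets $G_j^t$ to the $p$-weighted sum of these messages.
3. *Increments.* It draws $b$ independent indices from $(q_0,\dots,q_J)$. For each drawn $j$ with $j\ge a$ and $2^j\nmid t$, it sends $\mathcal A(H_{i,j}^t-H_{i,j}^{t-1})/(q_jb)$, labelled by $j$. For every band that is not restarted, the server obtains $G_j^t$ by adding the $p$-weighted sum of these messages to $G_j^{t-1}$.

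The server then updates
$$g^t:=\sum_ip_iQ_{b_Y}(Y_i^t)+\sum_{j=a}^JG_j^t,\qquad w^{t+1}:=w^t-\gamma g^t.$$

**Remark 1. (Allocation rule)** The parameters have the following motivation. Band $j<J$ has rank $O(k_j)$ and norm $O(2^j\varepsilon)$, and it typically moves by $O(\varepsilon)$ per stage. With restart period $2^j$ and $b_j$ atoms per stage, it adds variance of order $2^jk_j\varepsilon^2/(Nb_j)$. Minimizing $\sum_jb_j$ subject to total variance $\varepsilon^2$ gives $b_j\propto\sqrt{2^jk_j}$ and $\sum_jb_j=\Gamma(\varepsilon)$. Both propositions are proved in Appendix A.

## 5 THEORETICAL ANALYSIS

**Assumption 1** (Average smoothness). $\sum_ip_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2$ for all $w,w'$.

**Assumption 2** (Stochastic gradients). Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3** (Local step size). Either $\eta=0$, or all of the following hold: each $F_i$ is $L$-smooth, stochastic gradients have second moment at most $\mathcal G^2$, and $\eta LT\mathcal G\le\varepsilon$.

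Apart from the choice of $\eta$, these correspond to Assumptions C.1, C.2 and C.4 of Anonymous (2027). We need no separate heterogeneity bound, and with $\eta=0$ we need no gradient bound.

### 5.1 CONVERGENCE ANALYSIS OF FED-BAND

**Theorem 5.1.** *Suppose that Assumptions 1–3 hold, the problem obeys $\mathcal E$, and $\varepsilon^2\le L\Delta/\sqrt N$. Let $S$ be the least multiple of $2^J$ with $S\ge L\Delta/\varepsilon^2$, and let $\gamma=1/(cL)$ for a suitable absolute constant $c$. Then, for any importance weights, `Fed-Band` satisfies*
$$\frac1S\sum_{t=0}^{S-1}\mathbb E\|\nabla F(w^t)\|^2\lesssim\varepsilon^2$$
*after a deterministic number of rounds*
$$R\lesssim\frac{L\Delta}{\varepsilon^2}\Big[1+\frac{\Gamma(\varepsilon)}\Lambda+\frac{NB}{4^a}+\frac{A_a}{\Lambda N}\Big].\tag{3}$$
*For a suitable choice of $a$,*
$$R\lesssim\frac{L\Delta}{\varepsilon^2}\Big[1+B+\frac{\Gamma(\varepsilon)}\Lambda+\sqrt{\frac{\mathsf k(\varepsilon)B}\Lambda}\Big].\tag{4}$$

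**Remark 2. (Baseline term)** The part $1+B$ is the cost of uncompressed minibatch SGD. Compression contributes the last two terms of (4), and neither involves the dimension.

**Corollary 5.2** (Bounded residual). *Under the assumptions of Theorem 5.1, suppose that $\mathbb E\,e_\Lambda(u_i(w))^2\le\bar e^2$ for all $i$ and $w$, where $\bar e\in[0,\infty]$. If $\varepsilon\ge2\bar e$, then $R\lesssim(L\Delta/\varepsilon^2)(1+B)$ rounds suffice. In every case, it suffices to take*
$$R\lesssim\frac{L\Delta}{\varepsilon^2}\Big[1+B+\omega\min\Big\{\frac{\bar e}{N\varepsilon},\frac1{\sqrt N}\Big\}+\min\Big\{\sqrt{\omega B},\frac{\omega\bar e^2}{N\varepsilon^2}\Big\}\Big].\tag{5}$$

**Remark 3. (The convergence gap)** Assumption C.5 of Anonymous (2027) bounds the residual of each modality, divided by $\eta$, by a constant $e$. We read it as holding at every broadcast model. No rank allocation beats the best rank-$\Lambda$ approximation, so it gives $\bar e=\sqrt Me/T$. The assumptions of that paper bound its gap by $4\mathcal G\bar e$.

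Solving Corollary 5.2 for $\varepsilon$ gives instead, in the range $\varepsilon^2\le L\Delta/\sqrt N$, a squared gradient norm of order
$$\frac{L\Delta}R+\sqrt{\frac{L\Delta\sigma^2}{NTR}}+\min\bigg\{\bar e^2,\ \Big[\frac{L\Delta}R\Big(\frac{\omega\bar e}N+\sigma\sqrt{\frac\omega{NT}}\Big)\Big]^{2/3}\bigg\}.$$
The compression term is at most quadratic in the residual. It also vanishes faster than the statistical term.

**Remark 4. (Comparison with general compressors)** Table 1 lists rounds divided by $L\Delta/\varepsilon^2$, for equal weights. The M4 entry is Theorem 3.5 of Begunov & Tyurin (2026) with a free downlink, $T$ gradients per round and $\omega$ rounds per full upload.

Table 1: Rounds per gradient step, up to constants.

| Method | Cost |
|---|---|
| NEOLITHIC | $B+\omega$, up to logarithms |
| MARINA ($\sigma=0$) | $1+\omega/\sqrt N$ |
| M4 | $1+B+\omega/\sqrt N+(\omega^2B)^{1/3}$ |
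| `Fed-Band`, no spectral information | $1+B+\omega/\sqrt N+(\omega B)^{1/2}$ |
| `Fed-Band`, curve $\mathcal E$ | $1+B+\Gamma(\varepsilon)/\Lambda+(\mathsf k(\varepsilon)B/\Lambda)^{1/2}$ |

Since $(\omega B)^{1/2}\le\max\{B,(\omega^2B)^{1/3}\}$, the fourth row is never worse than M4. For $B=1$ and $N\ge\omega$, it improves $\omega^{2/3}$ to $\omega^{1/2}$. The square-root term was known for identical clients (Begunov & Tyurin, 2026, Eq. (4)).

**Corollary 5.3** (Power laws). *Let $\mathcal E(k)=E_0k^{-\theta}$ with $\theta>0$, and let $\kappa:=(E_0/\varepsilon)^{1/\theta}$. Up to constants depending on $\theta$,*
$$1+\Gamma(\varepsilon)\asymp1+\kappa\cdot\begin{cases}N^{-1},&\theta<1,\\N^{-1}\log^2(2N),&\theta=1,\\N^{-\frac12-\frac1{2\theta}},&\theta>1.\end{cases}$$

**Remark 5. (Gain from several time scales)** Take $\theta=1$ and exact gradients. Even if $D$ is replaced by the effective rank $\kappa$, MARINA's bound charges rank $\kappa/\sqrt N$ per step. Independent unbiased messages of rank $n$ without memory, as in ATOMO, have aggregate variance at least $\mathcal E(n)^2/N$ when the gradients attain the curve. They too need $n\ge\kappa/\sqrt N$ to reach variance $\varepsilon^2$. `Fed-Band` uses rank $O(1+\kappa\log^2(2N)/N)$, which saves a factor of nearly $\sqrt N$ over both when $\kappa\ge N$.

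### 5.2 OPTIMALITY OF THE RATE

We call an algorithm *column-respecting* if it fits the following description. It starts at $w^0=0$, and every party holds a subspace, initially $\{0\}$.

- In a round, a client may evaluate its exact gradient any number of times, at matrices whose columns lie in its current subspace. The columns of each result join that subspace.
- The client uploads a matrix of rank at most $\Lambda$ whose columns lie in its subspace. These columns join the subspace of every party.
- The columns of the output lie in the server's subspace.

Randomness and side information are unrestricted. The class allows linear combinations, SVD truncation, shrinkage and sampling of singular components. It therefore contains `Fed-MIAC`, `Fed-Band`, ATOMO, and error feedback or MARINA built on these operations.

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Consider $N\ge2$ equally weighted clients and any curve $\mathcal E$. Let $\mathcal S:=L\Delta/\varepsilon^2\ge2$ and $\rho:=\exp(C\sqrt{\log\mathcal S})$, and suppose that $\mathcal S\ge\rho\sqrt N$ and $\mathsf k(\rho\varepsilon)\ge\rho$. Then there is a problem, of sufficiently large dimension, that satisfies Assumption 1 and $F(0)-\inf F\le\Delta$, and whose exact gradients obey $\mathcal E$, on which every column-respecting algorithm needs*
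$$R\ge\frac1\rho\cdot\frac{L\Delta}{\varepsilon^2}\Big[1+\frac{\Gamma(\rho\varepsilon)}\Lambda\Big]$$
*rounds to output $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\varepsilon^2$. If every $F_i$ is required to be $L$-smooth, the same holds with $\mathsf k(\rho\varepsilon)/N$ in place of $\Gamma(\rho\varepsilon)$.*

**Remark 6. (Tightness)** For $\sigma=0$, bound (4) is $(L\Delta/\varepsilon^2)[1+\Gamma(\varepsilon)/\Lambda]$. The two theorems thus agree for every curve, up to the factor $\rho=\mathcal S^{o(1)}$ in the accuracy and the round count. In particular, both exponents of $N$ in Corollary 5.3 are optimal in this class. For $\theta\le1$, this remains true when each client is $L$-smooth.

## 6 CONCLUSION

The convergence gap of SVD-compressed MFL can be removed within the same rank budget, and the distortion curve determines the price of doing so. The method needs a model-sized momentum buffer on each client, an upper bound on the curve, and full participation. The lower bound covers column-respecting algorithms in large dimension. We do not prove that the mixed noise–compression term in (4) is necessary, and we report no experiments.

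## A PROPERTIES OF THE COMPRESSION OPERATORS

*Proof of Proposition 4.1.* Let $\mathcal T_\mu$ replace each singular value $s$ by $(s-\mu)_+$. Then $P_k(X)=\mathcal T_\mu(X)$ with $\mu=e_k(X)/\sqrt k$. At most $k$ indices $l>k$ have $s_l>\mu$, which gives the rank bound. Moreover,
$$\|X-P_k(X)\|^2=\sum_l\min\{s_l,\mu\}^2\le k\mu^2+e_k(X)^2=2e_k(X)^2.$$

Let $\mu'$ be the threshold for $X'$, and assume by symmetry that $\mu\le\mu'$. Then $\mu'-\mu\le\|X-X'\|/\sqrt k$. The matrix $\mathcal T_\mu(X)-\mathcal T_{\mu'}(X)$ has at most $2k$ nonzero singular values, each at most $\mu'-\mu$. Its norm is therefore at most $\sqrt2\|X-X'\|$. The map $\mathcal T_{\mu'}$ is the proximal map of $\mu'\|\cdot\|_*$ (Cai et al., 2010, Theorem 2.1), so it is 1-Lipschitz. The triangle inequality gives the constant $1+\sqrt2\le3$. □

*Proof of Proposition 4.2.* Unbiasedness follows from the definition. Since $\pi_l\ge s_l/(2\|X\|_*)$, we have $\mathbb E\|\mathcal A(X)\|^2=\sum_ls_l^2/\pi_l\le2\|X\|_*^2$. Averaging $n$ independent atoms divides the variance by $n$. □

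## B PROOFS OF THEORETICAL ANALYSIS (CONVERGENCE RATE)

### B.1 SETTING

For a family $X=(X_i)$ of random matrices, define the seminorm $|||X|||:=(\sum_ip_i\mathbb E\|X_i\|^2)^{1/2}$. Put $\delta_0:=0$ and
$$\delta_t:=L\big(\mathbb E\|w^t-w^{t-1}\|^2\big)^{1/2},\qquad x_t:=\delta_t+2\varepsilon,\qquad\mathcal X:=\sum_{t<S}x_t^2\ge4S\varepsilon^2.$$
All second moments are finite, by induction on $t$. The choice of $q_j$ and $b$ gives
$$\sum_{j=0}^J\frac{2^jk_j}{Nq_jb}=\frac{Z^2}{Nb}\le\frac12,\qquad2^Jq_Jb\ge\frac{2\cdot2^JZ\sqrt{2^Jk_J}}N\ge\frac{2\cdot4^Jk_J}N\ge2k_J.\tag{6}$$

### B.2 ONE-STEP DESCENT

By Assumption 1 and Jensen's inequality, $F$ is $L$-smooth. Smoothness and the polarization identity give
$$F(w^{t+1})\le F(w^t)-\frac\gamma2\|\nabla F(w^t)\|^2-\Big(\frac1{2\gamma}-\frac L2\Big)\|w^{t+1}-w^t\|^2+\frac\gamma2\|g^t-\nabla F(w^t)\|^2.\tag{7}$$
Let $\zeta_i^t:=v_i^t-\nabla F_i(w^t)$, and let $\Xi^t:=g^t-\sum_ip_iP_{k_0}(v_i^t)$ be the sampling error. Then
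$$g^t-\nabla F(w^t)=\sum_ip_i\zeta_i^t+\sum_ip_i\big(P_{k_0}(v_i^t)-v_i^t\big)+\Xi^t.\tag{8}$$

### B.3 TERMS WITHOUT COMPRESSION ERROR

**Noise and drift.** Write $\zeta_i^t=\xi_i^t+d_i^t$. Here $\xi_i^t$ is the average of the $KT$ martingale differences $g_{i,\tau}-\nabla F_i(w_{i,\tau})$, and $d_i^t$ is the average of the terms $\nabla F_i(w_{i,\tau})-\nabla F_i(w^t)$.

Assumption 2 gives $\mathbb E\|\xi_i^t\|^2\le\sigma^2/(KT)\le4^a\varepsilon^2$. If $\eta=0$, then $d_i^t=0$. Otherwise $\mathbb E\|w_{i,\tau}-w^t\|^2\le(\eta T\mathcal G)^2$, so Assumption 3 gives $\mathbb E\|d_i^t\|^2\le\varepsilon^2$. Given the past, the $\xi_i^t$ are centered and independent across clients. Since $\sum_ip_i^2\le1/N$ and $4^a<4N$,
$$|||\zeta^t|||\le2^{a+1}\varepsilon,\qquad\mathbb E\Big\|\sum_ip_i\zeta_i^t\Big\|^2\le9\varepsilon^2.\tag{9}$$

**Lemma B.1** (Momentum). *Let $z_t:=|||v^t-h^t|||$. For $a\le j\le J$,*
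$$\sum_{t<S}z_t^2\le6\cdot4^a\mathcal X,\qquad\sum_{t<S,\ 2^j\mid t}z_t^2\le8\cdot2^a\mathcal X,\qquad\sum_{1\le t<S}|||h^t-h^{t-1}|||^2\le6\mathcal X.$$

*Proof.* Let $y_t:=|||(h_i^t-\nabla F_i(w^t))_i|||$. Assumption 1 and (9) give $y_0\le2^{a+1}\varepsilon$ and
$$y_t\le(1-\beta)(y_{t-1}+\delta_t)+\beta2^{a+1}\varepsilon\le(1-\beta)y_{t-1}+x_t.$$
By convexity, $y_t^2\le(1-\beta)y_{t-1}^2+x_t^2/\beta$. Hence
$$y_t^2\le4^{a+1}\varepsilon^2+2^a\sum_{r=1}^t(1-\beta)^{t-r}x_r^2.$$
Summing over all $t$ gives $\sum_ty_t^2\le2\cdot4^a\mathcal X$.

Now sum only over the $S/2^j$ multiples of $2^j$. Since $(1-\beta)^{2^j}\le1/2$, the geometric weights of each $x_r^2$ add up to at most 2. Therefore
$$\sum_{2^j\mid t}y_t^2\le4^a2^{-j}\mathcal X+2\cdot2^a\mathcal X\le3\cdot2^a\mathcal X.$$
The first two claims follow from $z_t^2\le2y_t^2+2\cdot4^{a+1}\varepsilon^2$.

Finally, $h^t-h^{t-1}=\beta(v^t-h^{t-1})$ has seminorm at most $\beta(2^{a+1}\varepsilon+\delta_t+y_{t-1})\le x_t+\beta y_{t-1}$. Squaring and summing gives $2\mathcal X+4\mathcal X$. □

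### B.4 TERMS WITH COMPRESSION ERROR

**Truncation.** By Proposition 4.1 and $\mathcal E(k_0)\le\varepsilon$, the middle term of (8) has second moment at most $2\varepsilon^2$.

**Orthogonality of sampling errors.** Let $t_j:=2^j\lfloor t/2^j\rfloor$ be the latest restart of band $j$. By (2), $\Xi^t$ is the $p$-weighted sum over clients of three kinds of terms:

- the error of the fresh message at stage $t$;
- for each $j\ge a$, the error of the restart message at stage $t_j$;
- for each stage $r\le t$ and each of its $b$ draws, the centered total contribution of that draw to the bands $j\ge a$ with $t_j<r$.

This list is deterministic. Each term has mean zero given everything generated before it, so the terms are orthogonal in $L^2$. We add their variances and use $p_i^2\le p_i/N$. A message for band $j$ enters $\Xi^t$ for at most $2^j$ values of $t$. Proposition 4.2 then gives
$$\sum_{t<S}\mathbb E\|\Xi^t\|^2\le\mathcal V_{\rm fresh}+\mathcal V_{\rm restart}+\mathcal V_{\rm inc},$$
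with the three quantities defined and bounded below.

**Fresh part.** Proposition 4.1 implies, for any $X$,
$$\mathrm{rank}\big(P_{k_j}(X)-P_{k_{j+1}}(X)\big)\le4k_j,\qquad\|P_{k_j}(X)-P_{k_{j+1}}(X)\|\le2\sqrt2\,e_{k_{j+1}}(X).\tag{10}$$
Summing over $j<a$ and applying Minkowski's inequality bounds the $L^2$ norm of $\|P_{k_0}(v_i^t)-P_{k_a}(v_i^t)\|_*$ by $8\sqrt2\,\varepsilon\sum_{j<a}2^j\sqrt{k_j}$. Thus
$$4^ak_a+\varepsilon^{-2}\,\mathbb E\|P_{k_0}(v_i^t)-P_{k_a}(v_i^t)\|_*^2\lesssim A_a.\tag{11}$$
Also, $\|P_{k_a}(v_i^t)-P_{k_a}(h_i^t)\|_*\le6\sqrt{k_a}\,\|v_i^t-h_i^t\|$. By Lemma B.1,
$$\mathcal V_{\rm fresh}:=\frac2{Nb_Y}\sum_{t,i}p_i\mathbb E\|Y_i^t\|_*^2\lesssim\frac{A_aS\varepsilon^2+4^ak_a\mathcal X}{Nb_Y}\lesssim\mathcal X.$$
Inequality (11) is the only property of $A_a$ used to prove (3).

**Restarts.** By (6), the restart of band $J$ is exact. For $j<J$, (10) and the Lipschitz property of $e_k$ give $|||H_j^t|||\le2\sqrt2(2^{j+1}\varepsilon+z_t)$. Lemma B.1 yields $\sum_{2^j\mid t}|||H_j^t|||^2\lesssim2^j\mathcal X$. By (6),
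$$\mathcal V_{\rm restart}:=\sum_{j=a}^{J-1}\frac{2^j}N\cdot\frac{2\cdot4k_j}{2^jq_jb}\sum_{2^j\mid t}|||H_j^t|||^2\lesssim\sum_j\frac{2^jk_j}{Nq_jb}\,\mathcal X\lesssim\mathcal X.$$

**Increments.** One draw at stage $r$ selects a single band. Its contribution to a set $I$ of bands therefore has second moment at most
$$\frac2{b^2}\sum_{j\in I}\frac{\|H_{i,j}^r-H_{i,j}^{r-1}\|_*^2}{q_j}.$$
The increment $H_{i,j}^r-H_{i,j}^{r-1}$ has rank at most $8k_j$ and norm at most $6\|h_i^r-h_i^{r-1}\|$. Summing over the $b$ draws and using Lemma B.1 and (6),
$$\mathcal V_{\rm inc}:=\sum_{j=a}^J\frac{2^j}N\cdot\frac{2\cdot8k_j\cdot36}{q_jb}\sum_{1\le r<S}|||h^r-h^{r-1}|||^2\lesssim\mathcal X.$$

### B.5 MULTI-ROUND CONVERGENCE ANALYSIS

*Proof of Theorem 5.1.* Sections B.3 and B.4 give an absolute constant $c_0$, independent of $\gamma$, such that
$$\sum_{t<S}\mathbb E\|g^t-\nabla F(w^t)\|^2\le c_0\mathcal X\le8c_0S\varepsilon^2+2c_0L^2\sum_{t<S}\mathbb E\|w^{t+1}-w^t\|^2.$$
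Take $c=\max\{2,2\sqrt{c_0}\}$. Then $\frac1{2\gamma}-\frac L2\ge\frac{cL}4\ge\gamma c_0L^2$. When (7) is summed, the movement terms therefore have a nonpositive coefficient, and
$$\frac1S\sum_{t<S}\mathbb E\|\nabla F(w^t)\|^2\le\frac{2cL\Delta}S+8c_0\varepsilon^2\le(2c+8c_0)\varepsilon^2.$$

The number of components allotted to a client is at most
$$S(b_Y+b)+\sum_j\frac S{2^j}(2^jq_jb+1)\le S(b_Y+2b+2).$$
Rounding up the upload time of each stage gives $R\le S[K+1+(b_Y+2b+2)/\Lambda]$. Since $S\le L\Delta/\varepsilon^2+2\sqrt N\le3L\Delta/\varepsilon^2$, this proves (3).

For (4), note that $A_a\le4^{a+1}k_0$. Take the least $a\ge0$ with $4^a/N\ge\min\{1,\sqrt{B\Lambda/k_0}\}$. Then $a\le J$ and
$$\frac{NB}{4^a}\le B+\sqrt{\frac{k_0B}\Lambda},\qquad\frac{4^ak_0}{\Lambda N}\le\frac{k_0}{\Lambda N}+4\sqrt{\frac{k_0B}\Lambda}.$$
Finally, $k_0/N\le\Gamma(\varepsilon)$. □

### B.6 PROOFS OF THE COROLLARIES

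*Proof of Corollary 5.2.* If $\bar e=\infty$, take $k_j=D$ in (4). Assume now that $\bar e<\infty$.

*The curve.* Let $v$ be an average of independent copies of $u_i(w)$, whose best rank-$\Lambda$ approximations are $U_1,U_2,\dots$. Write $v=U_1+V+W$, where $V$ is the average of the differences $U_r-U_1$ and $W$ is the average of the residuals. Each difference has rank at most $2\Lambda$. As in Section B.3, each copy is within $\varepsilon+\sigma/\sqrt T$ of $\nabla F_i(w)$ in $L^2$. Hence
$$\mathbb E\|W\|^2\le\bar e^2,\qquad\mathbb E\|V\|_*^2\le\nu^2,\qquad\nu:=2\sqrt{2\Lambda}\,\big(\bar e+\varepsilon+\sigma/\sqrt T\big).$$
Since $e_k(V)^2\le s_{k+1}(V)\|V\|_*\le\|V\|_*^2/k$, we obtain $(\mathbb E\,e_{\Lambda+k}(v)^2)^{1/2}\le\bar e+\nu/\sqrt k$.

We may therefore take $k_j=D$ when $2^j\varepsilon<2\bar e$, and otherwise
$$k_j=\min\{D,\ \Lambda+\lceil4\nu^2/(4^j\varepsilon^2)\rceil\}\lesssim\Lambda(1+NB/4^j).$$
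Summing the geometric series in (1) gives
$$\frac{\Gamma(\varepsilon)}\Lambda\lesssim1+B+\mathbf 1_{\{\varepsilon<2\bar e\}}\,\omega\min\Big\{\frac{\bar e}{N\varepsilon},\frac1{\sqrt N}\Big\}.\tag{12}$$
Together with (4), this proves (5) with last term $\sqrt{\omega B}$.

*The choice $a=J$.* Here $NB/4^J\le B$. If $2^J\varepsilon<2\bar e$, then $A_J\le4^{J+1}D\le16D\bar e^2/\varepsilon^2$, and (3) proves (5) with last term $\omega\bar e^2/(N\varepsilon^2)$.

Suppose instead that $2^J\varepsilon\ge2\bar e$. In the singular basis of $v$, the $l$-th coefficient of $P_{k_0}(v)-P_{k_J}(v)$ lies between $0$ and $\min\{s_l(v),e_{k_J}(v)/\sqrt{k_J}\}$, and it vanishes for $l>2k_0$. Weyl's inequality gives $s_{\Lambda+l}(v)\le s_l(V+W)$. Since $k_J\ge\Lambda$ and the sum of the $2k_0$ largest singular values is a norm,
$$\|P_{k_0}(v)-P_{k_J}(v)\|_*\le\sqrt{k_J}\,e_{k_J}(v)+\|V\|_*+\sqrt{2k_0}\,\|W\|.$$
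So (11) holds with $A':=4^Jk_J+(\nu^2+k_0\bar e^2)/\varepsilon^2$ in place of $A_J$, and we may run the algorithm with $A'$. Using $\bar e^2/\varepsilon^2\le N$,
$$\frac{A'}{\Lambda N}\lesssim1+B+\frac{k_0\bar e^2}{\Lambda N\varepsilon^2}.$$
The last term is at most $\omega\bar e^2/(N\varepsilon^2)$. If $\varepsilon\ge2\bar e$, it is $O(1+B)$, because then $k_0\lesssim\Lambda(1+NB)$. Inserting these bounds and (12) into (3) proves the remaining claims. □

*Proof of Corollary 5.3.* We have $k_j=\lceil\kappa2^{-j/\theta}\rceil$. Hence $Z$ exceeds $\sqrt\kappa\sum_{j\le J}2^{j(1-1/\theta)/2}$ by a nonnegative amount that is $O(N^{1/4})$. In the three cases, the sum has order $1$, $J+1$ and $N^{(1-1/\theta)/4}$, respectively. Square and divide by $N$. □

## C PROOF OF THE LOWER BOUND

In the usual zero-chain, all links can have large derivatives at once, which would violate the distortion curve. We first build a chain with sparse gradients. We then replace each coordinate by a matrix block that responds only to inputs of high rank.

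### C.1 A CHAIN WITH SPARSE GRADIENTS

**Lemma C.1.** *There is an absolute constant $C_0$ such that, for all $m\ge1$ and $\rho_0\ge\exp(C_0\sqrt{\log(m+1)})$, there are smooth functions $f^0,f^1:\mathbb R^m\to\mathbb R$ with the following properties.*

1. *$|f^c|\le\rho_0m$. The gradient $\nabla f^c$ is $\rho_0$-Lipschitz, has norm at most $\rho_0$, and has at most $\rho_0$ nonzero entries.*
2. *If $j\not\equiv c\pmod2$ and $|x_l|\le1$ for all $l\ge j$, then $\partial_lf^c(x)=0$ for all $l\ge j$.*
3. *If $|x_m|\le1$, then $f:=(f^0+f^1)/2$ satisfies $\|\nabla f(x)\|\ge1$.*

*Proof.* Fix a nondecreasing $C^\infty$ function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

**The tree.** Let $h:=\lceil\sqrt{\log_2(m+1)}\rceil$ and $d:=h2^h$. Grow a binary tree, stopping a path once it has $d$ steps or $h$ right turns. The tree has at least $\binom dh\ge2^{h^2}\ge m+1$ leaves. Remove pairs of sibling leaves until exactly $m+1$ leaves remain.

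Number the leaves $1,\dots,m+1$ from left to right and the internal nodes $1,\dots,m$ in in-order. Node $j$ carries the coordinate $x_j$. The path to leaf $j$ turns left at node $j$ if $j\le m$, and right at node $j-1$ if $j\ge2$.

**The tree function.** We assign to each subtree a function $\mathsf f$ of its coordinates and a bound $\Omega\ge|\mathsf f|$. A leaf has $\mathsf f=0$ and $\Omega=d$. Consider a node with coordinate $z$ and children $(\mathsf f_{\rm L},\Omega_{\rm L})$ and $(\mathsf f_{\rm R},\Omega_{\rm R})$. Put $\ell_{\rm L}:=\Omega_{\rm L}/d\ge1$, $\ell_{\rm R}:=\Omega_{\rm R}/d\ge1$, and
$$\chi_{\rm L}:=\chi\Big(\frac{|z|-2}{\ell_{\rm L}}\Big),\qquad\chi_{\rm R}:=\chi\Big(\frac{|z|-2-\ell_{\rm L}}{\ell_{\rm R}}\Big),\qquad\lambda(r):=\chi(r-1)\big(1-\chi(r-2-\ell_{\rm L}-\ell_{\rm R})\big).$$
Define
$$\mathsf f:=(1-\chi_{\rm L})\mathsf f_{\rm L}+\chi_{\rm R}\mathsf f_{\rm R}-\mathrm{sgn}(z)\big(\chi_{\rm L}\Omega_{\rm L}+\chi_{\rm R}\Omega_{\rm R}\big)-\int_0^z\lambda(|r|)\,dr.$$
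This function is smooth, because it does not depend on $z$ when $|z|\le1$. The integral is at most $2+\ell_{\rm L}+\ell_{\rm R}\le2(\ell_{\rm L}+\ell_{\rm R})$ in absolute value. Thus $\Omega:=(1+2/d)\Omega_{\rm L}+4\Omega_{\rm R}$ is a valid bound. At the root, $\Omega\lesssim(m+1)d\,4^h$.

Since $|\mathsf f_{\rm L}|\le\Omega_{\rm L}$ and $|\mathsf f_{\rm R}|\le\Omega_{\rm R}$, differentiation gives, for either sign of $z$,
$$-O(d)\le\partial_z\mathsf f\le-\lambda(|z|),\qquad|\partial_z^2\mathsf f|=O(d).\tag{13}$$
At most one of $1-\chi_{\rm L}$ and $\chi_{\rm R}$ is nonzero. By induction, $\nabla\mathsf f$ is supported on one root-to-leaf path and has norm $O(d^{3/2})$. Each level adds $O(d^{3/2})$ to the operator norm of the Hessian, which is therefore $O(d^{5/2})$. Moreover, $\partial_l\mathsf f=0$ whenever $|x_l|\le1$. From now on, $\mathsf f$ denotes the function at the root.

**The links.** For a leaf $j\le m$, let $I_j(x)$ be a product over the nodes $l$ on its path. The factor is $1-\chi(|x_l|-2)$ at a left turn and $\chi(|x_l|-3)$ at a right turn. Put $\psi_j(x):=x_jI_j(x)$.

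Two distinct paths separate at some node. There, at every $x$, one of the two factors vanishes together with all its derivatives. So at each point, at most one $\psi_j$ has a nonzero value or derivative. On its support, $|x_j|\le3$. Hence $|\psi_j|\le3$, its Hessian has norm $O(d)$, and its gradient has at most $d$ nonzero entries, each bounded by an absolute constant $c_1\ge1$. Define
$$f^c:=2c_1\mathsf f-2\sum_{j\equiv c\ (\mathrm{mod}\ 2)}\psi_j,\qquad\text{so that}\qquad f=2c_1\mathsf f-\sum_{j=1}^m\psi_j.$$

**Property 1.** This follows from the bounds above, since $d$ and $4^h$ are $\exp(O(\sqrt{\log(m+1)}))$.

**Property 2.** If $|x_l|\le1$, then $\partial_l\mathsf f=0$ and $\partial_lI_{j'}=0$ for every $j'$. Hence $\partial_lf^c=-2I_l\mathbf 1_{\{l\equiv c\}}$. For $l=j$ the indicator vanishes. For $l>j$ we have $I_l=0$, because $|x_{l-1}|\le1$.

**Property 3.** If $|\partial_l\mathsf f|\ge1$ for some $l$, then $|\partial_lf|\ge2c_1-c_1\ge1$.

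Otherwise, (13) gives $\lambda(|z|)<1$ at the root. So either $|z|<2$ or $|z|>2+\ell_{\rm L}+\ell_{\rm R}\ge4$. In the first case the left child enters $\mathsf f$ with coefficient one, and in the second case the right child does. Repeat the argument in that child. We reach a leaf $j$ whose path has $|x_l|<2$ at every left turn and $|x_l|>4$ at every right turn.

Since $|x_m|\le1$, we have $j\ne m+1$. Then $I_j=1$ near $x$, and $\partial_j\mathsf f\le0$ by (13). Therefore $\partial_jf\le-1$. □

### C.2 FROM COORDINATES TO MATRIX BLOCKS

**Lemma C.2.** *If $8\mid k$, there is a function $\varphi:\mathbb R^{k\times k}\to\mathbb R$ with 2-Lipschitz gradient such that $\frac12\le\|\nabla\varphi\|\le1$ everywhere and $|\varphi(X)|\le\frac12$ whenever $\mathrm{rank}\,X\le k/8$.*

*Proof.* For $\vartheta\in\{\frac14,\frac34\}$, let
$$\mathcal U_\vartheta:=\{U=U^\top:\ 0\preceq U\preceq I/\sqrt k,\ \mathrm{tr}\,U=\vartheta\sqrt k\},\qquad\varphi_\vartheta(X):=\max_{U\in\mathcal U_\vartheta}\big\{\langle U,X\rangle-\tfrac12\|U\|^2\big\}.$$
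Put $\varphi:=\varphi_{3/4}-\varphi_{1/4}$. The gradient of $\varphi_\vartheta$ is the Euclidean projection onto $\mathcal U_\vartheta$, which is 1-Lipschitz. The matrix $\nabla\varphi$ is symmetric, has eigenvalues in $[-k^{-1/2},k^{-1/2}]$, and has trace $\sqrt k/2$. This gives both norm bounds.

By Ky Fan's maximum principle, $\max_{\mathcal U_\vartheta}\langle U,X\rangle$ equals $k^{-1/2}$ times the sum of the $\vartheta k$ largest eigenvalues of $(X+X^\top)/2$. If $\mathrm{rank}\,X\le k/8$, that matrix has rank at most $k/4$, so its ordered eigenvalues in positions $k/4+1,\dots,3k/4$ vanish. The two linear maxima then coincide. Since $0\le\frac12\|U\|^2\le\frac12$ on both sets, $|\varphi(X)|\le\frac12$. □

Define $\Phi^c(X_1,\dots,X_m):=f^c(\varphi(X_1),\dots,\varphi(X_m))$. The $l$-th block of its gradient is $\partial_lf^c\cdot\nabla\varphi(X_l)$. Hence $\nabla\Phi^c$ is $3\rho_0$-Lipschitz, has norm at most $\rho_0$, and has at most $\rho_0$ nonzero blocks. If $\mathrm{rank}\,X_m\le k/8$, the gradient of $(\Phi^0+\Phi^1)/2$ has norm at least $\frac12$.

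### C.3 THE HARD INSTANCE

Let $\rho_0:=\exp(C_0\sqrt{\log(\mathcal S+1)})$ and $\varepsilon':=8\rho_0\varepsilon$. Fix an integer $1\le n\le N/2$ with $\mathsf k(\sqrt n\varepsilon')\ge8\rho_0$, and set
$$k:=8\Big\lfloor\frac{\mathsf k(\sqrt n\varepsilon')}{8\rho_0}\Big\rfloor,\qquad m:=\Big\lfloor\frac{\mathcal S}{384\rho_0^2\sqrt n}\Big\rfloor,\qquad\ell:=\frac{24\rho_0\varepsilon}L.$$
For $C$ large enough, the hypothesis $\mathcal S\ge\rho\sqrt N$ ensures $m\ge1$.

The model is one square matrix $W$ of order $nmk$, with $k\times k$ diagonal blocks $W_{g,j}$ for $g\le n$ and $j\le m$. Form $n$ groups, each with $\lfloor N/(2n)\rfloor$ clients of type 0 and equally many of type 1. Each group has total weight between $1/(2n)$ and $1/n$. A client of type $c$ in group $g$ has
$$F_i(W):=8\sqrt n\,\varepsilon\,\ell\;\Phi^c(W_{g,1}/\ell,\dots,W_{g,m}/\ell).$$
Any remaining clients have $F_i=0$. The instance has the following properties.

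- **Smoothness.** Each $\nabla F_i$ is $\sqrt nL$-Lipschitz and depends only on the blocks of its group. Hence Assumption 1 holds. For $n=1$, every $F_i$ is $L$-smooth.
- **Initial gap.** $F(0)-\inf F\le16\sqrt n\,\varepsilon\ell\rho_0m\le\Delta$.
- **Curve.** Each gradient has norm at most $\sqrt n\varepsilon'$ and rank at most $\rho_0k\le\mathsf k(\sqrt n\varepsilon')$. For $l<\mathsf k(\sqrt n\varepsilon')$, we have $e_l(\nabla F_i)\le\sqrt n\varepsilon'<\mathcal E(l)$. For all other $l$, $e_l(\nabla F_i)=0$.
- **Large gradient.** If $\mathrm{rank}\,W_{g,m}\le k/8$ for every $g$, then
$$\|\nabla F(W)\|\ge\frac1{2n}\cdot8\sqrt n\,\varepsilon\cdot\frac{\sqrt n}2=2\varepsilon.\tag{14}$$

### C.4 COUNTING ROUNDS

*Proof of Theorem 5.4.* Fix a group $g$. Let $\Pi_j$ be the coordinate projection onto the rows of block $(g,j)$, and let $\mathcal W$ be the server's subspace. If the columns of $W$ lie in a subspace $\mathcal W'$, then $\mathrm{rank}\,W_{g,j}\le\dim\Pi_j\mathcal W'$.

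Define the progress $\mathsf p$ as the largest $j$ with $\dim\Pi_j\mathcal W>k/8$, or as 0 if there is none. Call a client *active* if it belongs to group $g$ and its type is congruent to $\mathsf p+1$ modulo 2. We claim that, while $\mathsf p<m$, the following hold at the start of each round:

(a) every party's subspace is annihilated by $\Pi_l$ for all $l\ge\mathsf p+2$;

(b) every inactive client's subspace has the same image under $\Pi_{\mathsf p+1}$ as $\mathcal W$.

Both hold initially. Consider a round, and argue by induction over the queries within it. Clients outside group $g$ have zero gradient in these rows. By Lemma C.2 and property 2 with $j=\mathsf p+1$, inactive clients in group $g$ have zero gradient in all blocks $l\ge\mathsf p+1$. By property 2 with $j=\mathsf p+2$, active clients have zero gradient in all blocks $l\ge\mathsf p+2$.

Uploads preserve (a) and (b) for the old value of $\mathsf p$, so $\mathsf p$ increases by at most one. If it does increase, all subspaces have zero projection on the new block $\mathsf p+1$ and on all later blocks. This proves the claim.

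Only active clients can increase $\dim\Pi_{\mathsf p+1}\mathcal W$, and together they add at most $\Lambda N/(2n)$ per round. This dimension starts at zero and must exceed $k/8$. Each unit of progress therefore takes at least $\max\{1,kn/(4\Lambda N)\}$ rounds. By (14), the output has gradient norm at least $2\varepsilon$ unless some group reaches progress $m$. Consequently,
$$R\ge m\max\Big\{1,\frac{kn}{4\Lambda N}\Big\}.\tag{15}$$

The choice $n=1$ is admissible, because $\mathsf k(\varepsilon')\ge\mathsf k(\rho\varepsilon)\ge\rho\ge8\rho_0$. It gives
$$R\gtrsim\frac{\mathcal S}{\rho_0^2}\max\Big\{1,\frac{\mathsf k(\varepsilon')}{\rho_0\Lambda N}\Big\},\tag{16}$$
which proves the statement for individually smooth clients.

For every $n\le N/2$, some instance requires
$$R\gtrsim\frac{\mathcal S}{\rho_0^3}\cdot\frac{\sqrt n\,\mathsf k(\sqrt n\varepsilon')}{\Lambda N}.$$
Indeed, this follows from (15) if $\mathsf k(\sqrt n\varepsilon')\ge8\rho_0$, and from (16) otherwise.

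Given $j\le J$, take $n=\min\{4^j,\lfloor N/2\rfloor\}$. Then $4^j/12\le n\le4^j$, so $\sqrt n\,\mathsf k(\sqrt n\varepsilon')\ge2^j\mathsf k(2^j\rho\varepsilon)/4$. On the other hand,
$$\Gamma(\rho\varepsilon)\le\frac{(J+1)^2}N\max_{j\le J}2^j\,\mathsf k(2^j\rho\varepsilon),\qquad J+1\le2+\log_2\mathcal S.$$
The hardest of these instances and that of (16) therefore requires
$$R\gtrsim\frac{\mathcal S}{\rho_0^3(2+\log_2\mathcal S)^2}\Big[1+\frac{\Gamma(\rho\varepsilon)}\Lambda\Big].$$
The implied constant does not depend on $C$, so a sufficiently large $C$ proves the theorem. □
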